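\documentclass[11pt]{amsart}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\bC}{\mathbb C}
\newcommand{\bR}{\mathbb R}
\newcommand{\ee}{\varepsilon}
\newcommand{\Parent}{\mathrm{Parent}}
\newcommand{\inn}{\mathrm{inner}}

\title[Products and anticommutators of free random variables]
{Interpolating and inverting the cumulant formulas for products and
anticommutators of free random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

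\begin{document}

\begin{abstract}
We strengthen in two ways the formula of F\'evrier, Mastnak, Nica and
Szpojankowski for the joint Boolean cumulants of $ab$ and $ba$, where
$a$ and $b$ are free. First, we give a cancellation-free formula for the
$t$-Boolean cumulants of arbitrary products of free random variables.
It contains the known Boolean and free formulas for the anticommutator.
Second, we prove a converse. If $a,b$ are free, selfadjoint, of non-zero
variance and not both symmetric, then the moments of the elements
$e^{i\theta}ab+e^{-i\theta}ba$ determine those of $a$ and $b$, up to order
and rescaling. Any four angles in $[0,\pi/2)$ suffice when $a$ and $b$ are
not both centred.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Two formulas for the free anticommutator.}

Let $a$ and $b$ be freely independent elements of a noncommutative
probability space $(\cA,\varphi)$, and write $(ab)^1=ab$, $(ab)^*=ba$.
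A tuple $\ee\in\{1,*\}^n$ spells a word
$(ab)^{\ee(1)}\cdots(ab)^{\ee(n)}$, hence gives a colouring $c_\ee$ of
$\{1,\ldots,2n\}$ by the letters $a$ and $b$. F\'evrier, Mastnak, Nica and
Szpojankowski \cite[Theorem 1.7]{FMNS} proved that Boolean cumulants satisfy
\begin{equation}\label{eq:FMNS}
\beta_n\bigl((ab)^{\ee(1)},\ldots,(ab)^{\ee(n)}\bigr)
=\sum_\pi\prod_{V\in\pi}\beta_{|V|}\bigl(c_\ee(V)\bigr),
\end{equation}
with $\pi$ running over the \emph{anticommutator-friendly} partitions
attached to $\ee$. These are the non-crossing partitions with monochromatic
blocks in which no outer block ends at an even number less than $2n$, and
no inner block has the colour of its parent. The last condition is called
the vertical no-repeat property, or VNRP. Summing over $\ee$ gives
$\beta_n(ab+ba)$ \cite[Theorem 1.8]{FMNS}.

Perales \cite[Proposition 3.2 and Theorem 1.4]{Pe} then treated the free
cumulants of $ab+ba$. His sum is indexed by the partitions whose join with
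$\{\{1,2\},\ldots,\{2n-1,2n\}\}$ has one block. In general neither index
set contains the other. For constant $\ee$ they coincide, and give the
familiar formula involving the Kreweras complement \cite{NS06,BN}. It was
shown in \cite{CENPW} that this special formula holds for a whole family
of cumulants, the $t$-Boolean cumulants, which are Boolean at $t=0$ and
free at $t=1$.

We strengthen (\ref{eq:FMNS}) in two directions. Theorem \ref{thm:A}
extends it to all $t$ and all words. Theorem \ref{thm:B} inverts it: for
selfadjoint $a,b$ of non-zero variance, we find which information about
$a$ and $b$ can be recovered from the left-hand sides.

\subsection{Products of free random variables, in terms of $t$-Boolean
cumulants.}

For $t\in\bC$, the $t$-Boolean cumulants $\beta^{(t)}_n:\cA^n\to\bC$
(see \cite{BW,CENPW}) are defined by
\begin{equation}\label{eq:tBool}
\varphi(a_1\cdots a_n)=\sum_{\pi\in NC(n)}t^{\inn(\pi)}\,
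\beta^{(t)}_\pi(a_1,\ldots,a_n).
\end{equation}
Here $\inn(\pi)$ is the number of inner blocks, $\beta^{(t)}_\pi$ is the
usual product over the blocks of $\pi$, and $0^0=1$. Given a colouring $c$
of $\{1,\ldots,N\}$, we write $NC(N;c)$ for the set of non-crossing
partitions with monochromatic blocks.

\begin{definition}\label{def:weight}
Let $\sigma$ be an interval partition of $\{1,\ldots,N\}$ and let
$\pi\in NC(N;c)$. We call the blocks of $\pi\vee\sigma$ \emph{components}.
A \emph{repeat} is an inner block of $\pi$ which has the same colour as its
parent. Let $\ell(\pi)$ be the number of repeats lying in the same
component as their parent. For a component $C$, let $m(C)$ be the number
of repeats contained in $C$ whose parent is not contained in $C$. Put
\[
\omega_{s,t}(\pi):=s^{\ell(\pi)}
\prod_{C\text{ inner block of }\pi\vee\sigma}\bigl(s^{m(C)}-t\bigr),
\qquad s,t\in\bC .
\]
\end{definition}

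\begin{theorem}\label{thm:A}
Let $\cA_1,\ldots,\cA_k$ be free unital subalgebras of $(\cA,\varphi)$,
let $c:\{1,\ldots,N\}\to\{1,\ldots,k\}$, and let $a_i\in\cA_{c(i)}$ for
$1\le i\le N$. Let $\sigma$ be an interval partition with $n$ blocks, and
let $X_1,\ldots,X_n$ be the ordered products of the $a_i$ over these
blocks. Then, for all $s,t\in\bC$,
\begin{equation}\label{eq:A}
\beta^{(t)}_n(X_1,\ldots,X_n)=
\sum_{\substack{\pi\in NC(N;c)\\ \pi\vee\sigma\text{ has one outer block}}}
\omega_{s,t}(\pi)\,\beta^{(s)}_\pi(a_1,\ldots,a_N).
\end{equation}
The formula is cancellation-free, in the sense that no other family of
coefficients indexed by $NC(N;c)$ works for all choices of the algebras
and of the $a_i$.
\end{theorem}

By multilinearity, this gives the joint $t$-Boolean cumulants of arbitrary
polynomials in free variables. When $s=t=0$ and $\sigma$ consists of
singletons, it is the formula of \cite[Theorem 1.2]{FMNS}. For words in
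$ab$ and $ba$ it reads as follows.

\begin{corollary}\label{cor:A}
Let $a,b$ be free and let $\sigma=\{\{1,2\},\ldots,\{2n-1,2n\}\}$. For all
$t\in\bC$ and $\ee\in\{1,*\}^n$,
\begin{equation}\label{eq:corA}
\beta^{(t)}_n\bigl((ab)^{\ee(1)},\ldots,(ab)^{\ee(n)}\bigr)=
\sum_{\substack{\pi\in NC(2n;c_\ee)\\
\pi\vee\sigma\text{ has one outer block}}}
\omega_{t,t}(\pi)\prod_{V\in\pi}\beta^{(t)}_{|V|}\bigl(c_\ee(V)\bigr),
\end{equation}
and the sum over $\ee$ is $\beta^{(t)}_n(ab+ba)$. For $t=0$ this is
\textup{(\ref{eq:FMNS})}, and for $t=1$ it is the formula of Perales.
These are the only real values of $t$ for which all the coefficients
$\omega_{t,t}(\pi)$, for all $n$ and $\ee$, are non-negative.
\end{corollary}

\begin{example}\label{ex:three}
Here are three coefficients from (\ref{eq:corA}).
\[
\begin{array}{l|l|c}
\text{word}&\pi&\omega_{t,t}(\pi)\\ \hline
ab\cdot ab\cdot ba&\{1,6\},\{2\},\{3\},\{4,5\}&t\\
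ab\cdot ba\cdot ab\cdot ba&\{1,8\},\{2\},\{3,6\},\{4,5\},\{7\}&1-t\\
ab\cdot ab\cdot ba\cdot ba&\{1,8\},\{2\},\{3\},\{4,5\},\{6\},\{7\}&t^2-t
\end{array}
\]
The first partition has one component and one repeat. It is the term
noticed in \cite[Remark 5.2]{FMNS}, which occurs for free cumulants and
not for Boolean ones. The other two have the inner component
$\{3,4,5,6\}$, containing respectively no repeat and two repeats. The
third partition appears in neither of the previously known formulas.
\end{example}

\subsection{Does $ab$ remember $a$ and $b$?}

Suppose now that $a,b$ are free selfadjoint elements of a $*$-probability
space. We write $v\sim v'$ when $v$ and $v'$ have the same moments, and
call $v$ \emph{symmetric} when $v\sim-v$.

The moments of $ab$ can say very little about the factors: they all vanish
when $a$ and $b$ are centred. The commutator $i(ab-ba)$ is insensitive to
the odd free cumulants of $a$ and $b$ \cite{NS98}. We show that, in
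contrast, the cumulants (\ref{eq:FMNS}) almost always determine both
factors. In fact it is enough to know the selfadjoint elements
\[
X_\theta(a,b):=e^{i\theta}ab+e^{-i\theta}ba
=\cos\theta\,(ab+ba)+\sin\theta\cdot i(ab-ba),
\]
for angles which can be taken as close to $0$ as one likes.

\begin{theorem}\label{thm:B}
Let $(a,b)$ and $(a',b')$ be two pairs of free selfadjoint elements of
$*$-probability spaces, where $a$ and $b$ have non-zero variance. Let
$T\subseteq[0,\pi/2)$ have at least four elements. If
$\varphi(a)=\varphi(b)=0$, assume that $T$ is infinite. Consider the
condition
\begin{equation}\label{eq:same}
X_\theta(a,b)\sim X_\theta(a',b')\quad\text{for every }\theta\in T .
\end{equation}

\textup{(1)} Suppose that $a$ and $b$ are not both symmetric. Then
\textup{(\ref{eq:same})} holds if and only if there is
$\lambda\in\bR\setminus\{0\}$ such that
\[
\bigl(a'\sim\lambda a\text{ and }b'\sim\lambda^{-1}b\bigr)\quad\text{or}\quad
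\bigl(a'\sim\lambda b\text{ and }b'\sim\lambda^{-1}a\bigr).
\]

\textup{(2)} Suppose that $a$ and $b$ are both symmetric. Then
\textup{(\ref{eq:same})} holds if and only if $a'$ and $b'$ are both
symmetric and $ab^2a\sim a'b'^2a'$.
\end{theorem}

\begin{corollary}\label{cor:B}
Let $a,b$ be free, selfadjoint and of non-zero variance. Then $ab$ is
$R$-diagonal if and only if $a$ and $b$ are both symmetric. In every other
case the cumulants \textup{(\ref{eq:corA})}, for any fixed $t$, determine
the moments of $a$ and of $b$, up to order and up to a rescaling
$(a,b)\mapsto(\lambda a,\lambda^{-1}b)$.
\end{corollary}

\begin{remark}
(1) The exception in Theorem \ref{thm:B}(2) is a real one. Two semicircular
elements $a,b$ cannot be told apart from a symmetric Bernoulli element $a'$
and a symmetric $b'$ with $b'^2\sim ab^2a$.

(2) The order of the factors cannot always be recovered, even from the
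whole $*$-distribution. If $a^2=1$, then $ba=a(ab)a$ is unitarily conjugate
to $ab$.

(3) We do not claim that the number four is optimal. We do not know whether
finitely many angles suffice when both factors are centred.
\end{remark}

\begin{remark}
We indicate how this paper relates to earlier work. Systems of equations
for the free anticommutator were given in \cite{Va} and
\cite[Theorem 6.1]{FMNS}. Arbitrary polynomials have been handled by
linearization, through operator-valued subordination in \cite{BMS} and
through Boolean cumulants in \cite{LS}, and the latter method was extended
to $c$-free variables in \cite{CLS}. These works go from the variables to
the polynomial by means of implicit equations. To our knowledge, neither
the explicit coefficients of Theorem \ref{thm:A} nor the converse in
Theorem \ref{thm:B} has appeared before.

The proof of Theorem \ref{thm:A} refines the passage through free cumulants
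used in \cite[Section 4]{FMNS}, and rests on the partial order $\ll$ of
Belinschi and Nica \cite{BN}. The equations of Section 4 are only a tool,
for which we claim no novelty. They come from the standard linearization
method, and for the anticommutator they amount to a generating series for
the cactus expansion of \cite{Pe}. The two branches used for centred
variables in Section 5 are analogous to the two $S$-transforms of Raj Rao
and Speicher \cite{RS}.
\end{remark}

\subsection{Organization of the paper.}

Section 2 collects the background. Theorem \ref{thm:A} and Corollary
\ref{cor:A} are proved in Section 3. Section 4 sets up equations for the
free cumulants of $zab+wba$. In Section 5 we use them to prove Theorem
\ref{thm:B} and Corollary \ref{cor:B}.

\section{Background and Notation}

\subsection{Nestings, and the partial order $\ll$.}

We follow \cite{NS06} for the lattice $NC(N)$, whose largest element is
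$1_N$. A block $V$ of $\pi\in NC(N)$ is \emph{nested} in a block $W$ if
$\min W<\min V$ and $\max V<\max W$. The blocks in which $V$ is nested form
a chain. If this chain is empty then $V$ is \emph{outer}. Otherwise $V$ is
\emph{inner}, and the innermost block of the chain is $\Parent_\pi(V)$.

One writes $\pi\ll\tau$ when $\pi\le\tau$ and, for each block $W$ of
$\tau$, the numbers $\min W$ and $\max W$ lie in one block of $\pi$. Thus
$\pi\ll1_N$ means that $\pi$ has one outer block. For a set $S$ of inner
blocks of $\pi$, let $\pi_S$ be obtained by merging each $V\in S$ with its
parent. We use the following fact from \cite[Proposition 2.13]{BN}; see
also \cite[Section 3.1]{FMNS}.

\begin{proposition}\label{prop:ideal}
The map $S\mapsto\pi_S$ is a bijection from the sets of inner blocks of
$\pi$ onto $\{\tau\in NC(N)\mid\pi\ll\tau\}$. The partition $\pi_S$ has
$|\pi|-|S|$ blocks, and as many outer blocks as $\pi$.
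\end{proposition}

If $\sigma$ is an interval partition, then the join $\pi\vee\sigma$ in
$NC(N)$ coincides with the join in the lattice of all partitions
\cite[Exercise 9.43]{NS06}.

\subsection{Review of cumulants.}

We write $\kappa_n=\beta^{(1)}_n$ for the free cumulants, and
$\kappa_n(a)=\kappa_n(a,\ldots,a)$. Mixed free cumulants of free
subalgebras vanish. The transition between two values of the parameter
(cf.\ \cite{CENPW}) is
\begin{equation}\label{eq:trans}
\beta^{(t)}_\tau=\sum_{\pi\ll\tau}(s-t)^{|\pi|-|\tau|}\beta^{(s)}_\pi,
\qquad\tau\in NC(N).
\end{equation}
Indeed, the right-hand side factors over the blocks of $\tau$. It satisfies
the defining relation (\ref{eq:tBool}) by Proposition \ref{prop:ideal},
because $\sum_S t^{\inn(\pi)-|S|}(s-t)^{|S|}=s^{\inn(\pi)}$.

Let $\sigma$ and $X_1,\ldots,X_n$ be as in Theorem \ref{thm:A}. Replacing
each $j$ by the $j$-th block of $\sigma$ gives a bijection
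$\rho\mapsto\widehat\rho$ from $NC(n)$ onto
$\{\tau\in NC(N)\mid\tau\ge\sigma\}$, which preserves the numbers of inner
and of outer blocks. The formula of Krawczyk and Speicher
(\cite{KS}, \cite[Theorem 11.12]{NS06}) states that
\begin{equation}\label{eq:KS}
\kappa_\rho(X_1,\ldots,X_n)=
\sum_{\tau\in NC(N),\ \tau\vee\sigma=\widehat\rho}
\kappa_\tau(a_1,\ldots,a_N).
\end{equation}

\section{Repeats, components, and the proof of Theorem \ref{thm:A}}

The coefficients factor because passing from blocks to components is
compatible with taking parents.

\begin{lemma}\label{lem:parent}
Let $\pi\in NC(N)$, let $\sigma$ be an interval partition, and put
$\rho=\pi\vee\sigma$. Let $V$ be an inner block of $\pi$, contained in
$C\in\rho$. If $W=\Parent_\pi(V)$ is not contained in $C$, then $C$ is an
inner block of $\rho$ and $W\subseteq\Parent_\rho(C)$.
\end{lemma}

\begin{proof}
Let $C'\neq C$ be the component containing $W$. Since $V$ lies between two
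elements of $C'$ and $\rho$ is non-crossing, $C$ is nested in $C'$. So $C$
is inner. Put $C''=\Parent_\rho(C)$.

The set $C$ lies between two consecutive elements $i<j$ of $C''$. Now $C''$
is connected by the blocks of $\pi$ and $\sigma$ that it contains. One of
these, say $W'$, must therefore have an element $\le i$ and an element
$\ge j$. It is not an interval, so it is a block of $\pi$. As $V$ is nested
in $W'$, we get
\[
W\subseteq[\min W',\max W']\subseteq[\min C'',\max C''].
\]
If $C'\ne C''$, then $C''$ is nested in $C'$, and the last interval contains
no element of $C'$. This contradicts $W\subseteq C'$. Hence $C'=C''$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
\emph{Step 1.} Write $\beta^{(t)}_n$ in terms of free cumulants by
(\ref{eq:trans}), apply (\ref{eq:KS}), and discard the mixed cumulants.
This gives
\[
\beta^{(t)}_n(X_1,\ldots,X_n)=
\sum_{\tau\in NC(N;c),\ \tau\vee\sigma\ll1_N}
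(1-t)^{|\tau\vee\sigma|-1}\kappa_\tau(a_1,\ldots,a_N).
\]

\emph{Step 2.} Substitute
$\kappa_\tau=\sum_{\pi\ll\tau}(s-1)^{|\pi|-|\tau|}\beta^{(s)}_\pi$. For
$\pi\in NC(N;c)$, the partition $\pi_S$ belongs to $NC(N;c)$ exactly when
$S$ consists of repeats. By Proposition \ref{prop:ideal}, the coefficient
of $\beta^{(s)}_\pi(a_1,\ldots,a_N)$ is
\begin{equation}\label{eq:coef}
\sum_{\substack{S\text{ a set of repeats of }\pi\\ \pi_S\vee\sigma\ll1_N}}
(s-1)^{|S|}(1-t)^{|\pi_S\vee\sigma|-1}.
\end{equation}

\emph{Step 3.} Put $\rho=\pi\vee\sigma$. For $C\in\rho$, let $M(C)$ be the
set of repeats counted by $m(C)$. Given $S$, put
$S'=\{C\in\rho\mid S\cap M(C)\ne\emptyset\}$. By Lemma \ref{lem:parent},
$S'$ consists of inner blocks of $\rho$, and
\[
\pi_S\vee\sigma=\rho_{S'}.
\]
So the condition $\pi_S\vee\sigma\ll1_N$ is equivalent to $\rho\ll1_N$,
whatever $S$ is. When it holds, $|\pi_S\vee\sigma|-1$ is the number of
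inner blocks of $\rho$ which are not in $S'$.

The sum (\ref{eq:coef}) now factors. A repeat lying in the same component
as its parent contributes $1+(s-1)=s$. An inner component $C$ contributes
\[
(1-t)+\sum_{\emptyset\ne S_C\subseteq M(C)}(s-1)^{|S_C|}=s^{m(C)}-t .
\]
This proves (\ref{eq:A}).

For uniqueness, let $\cA_j$ be the algebra of noncommutative polynomials in
the indeterminates $\{a_i\mid c(i)=j\}$, and let $\cA$ be the free product.
By (\ref{eq:tBool}), the joint $s$-Boolean cumulants of the generators of
each $\cA_j$ can be prescribed arbitrarily. The products
$\beta^{(s)}_\pi(a_1,\ldots,a_N)$, $\pi\in NC(N;c)$, are distinct monomials
in these parameters, hence are linearly independent.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:A}]
Equation (\ref{eq:corA}) is a special case of (\ref{eq:A}). The coefficient
$\omega_{0,0}(\pi)$ is $1$ if $\pi$ has no repeats, and $0$ otherwise. Also,
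$\pi\vee\sigma\ll1_{2n}$ means that no set $\{1,\ldots,2j\}$ with $1\le j<n$
is a union of blocks of $\pi$, that is, no outer block of $\pi$ ends at such
a $2j$. So $t=0$ gives (\ref{eq:FMNS}). (The equivalence of this
description with the original definition of anticommutator-friendly
partitions is in \cite[Proposition 5.3 and proof of Theorem 5.6]{FMNS}.)

For $t=1$ each inner component contributes $0$. This leaves the partitions
with $\pi\vee\sigma=1_{2n}$, each with coefficient $1$, as in
\cite[Proposition 3.2]{Pe}. Finally, the three coefficients in Example
\ref{ex:three} are all non-negative only for $t\in\{0,1\}$.
\end{proof}

\begin{remark}
Formula (\ref{eq:corA}) also explains the result of \cite{CENPW} that $t$
disappears when $\ee$ is constant. In this case the restriction of $\pi$ to
a component interlaces a partition with its Kreweras complement. It thus
has VNRP and exactly two outer blocks, one of each colour
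\cite[Remark 5.8]{FMNS}. In an inner component $C$ these two blocks have a
common parent in $\pi$. So $m(C)=1$, and $C$ contributes $t-t=0$.
\end{remark}

\section{Equations in power series for $zab+wba$}

\begin{notation}
Define polynomials $Q_n,h_n$ in two variables $e,p$ by
\[
\sum_{n\ge1}Q_n\xi^n=-\log(1-e\xi-p\xi^2),\qquad
\sum_{n\ge0}h_n\xi^n=\frac1{1-e\xi-p\xi^2},\qquad h_{-1}=0.
\]
Then $\partial_eQ_n=h_{n-1}$, $\partial_pQ_n=h_{n-2}$, and
\begin{equation}\label{eq:Qh}
Q_n=\sum_{0\le j\le n/2}\frac1{n-j}\binom{n-j}{j}e^{n-2j}p^j,\qquad
h_n=\sum_{0\le j\le n/2}\binom{n-j}{j}e^{n-2j}p^j .
\end{equation}
For a selfadjoint $v$ we put $\Phi_v(e,p)=\sum_{n\ge1}\kappa_n(v)Q_n(e,p)$.
\end{notation}

Let $a,b$ be free and selfadjoint. In $\bR[[y,x]]$, consider the system
\begin{equation}\label{eq:sys}
\left\{
\begin{aligned}
&f_v=(\partial_e\Phi_v)(e_v,p_v),\qquad
g_v=(\partial_p\Phi_v)(e_v,p_v)\qquad(v=a,b),\\
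&e_a=yf_b,\quad e_b=yf_a,\quad
p_a=\frac{xg_b}{1-xg_ag_b},\quad p_b=\frac{xg_a}{1-xg_ag_b}.
\end{aligned}\right.
\end{equation}
Iteration shows that it has a unique solution, whose coefficients are
polynomials in the cumulants. In particular it makes sense with arbitrary
sequences in place of the cumulants. Put
\[
d=yf_af_b,\qquad u=\frac{xg_ag_b}{1-xg_ag_b}.
\]
Directly from (\ref{eq:sys}) we get
\begin{gather}
e_v\,(\partial_e\Phi_v)(e_v,p_v)=d,\qquad
p_v\,(\partial_p\Phi_v)(e_v,p_v)=u\qquad(v=a,b),\label{eq:sep}\\
e_ae_b=yd,\qquad p_ap_b=xu(1+u).\label{eq:prod}
\end{gather}

The system (\ref{eq:sys}) says that the expression
\begin{equation}\label{eq:W}
\sum_{v=a,b}\bigl(\Phi_v(e_v,p_v)-e_vf_v-p_vg_v\bigr)+yf_af_b-\log(1-xg_ag_b)
\end{equation}
is stationary in its eight unknowns. Let $\Theta(y,x)$ be its value at the
solution. This series is symmetric in $a$ and $b$ and has no constant term.
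By stationarity and the chain rule,
\begin{equation}\label{eq:der}
y\,\partial_y\Theta=d,\qquad x\,\partial_x\Theta=u,\qquad
\frac{\partial\Theta}{\partial\kappa_n(v)}=Q_n(e_v,p_v).
\end{equation}

\begin{proposition}\label{prop:Theta}
For $z,w\in\bC\setminus\{0\}$ and a formal variable $\tau$,
\[
\sum_{n\ge1}\frac{\kappa_n(zab+wba)}{n}\,\tau^n
=\Theta\bigl((z+w)\tau,\,zw\tau^2\bigr).
\]
\end{proposition}

\begin{proof}
Put $X=zab+wba$. Apply $\tau\,\partial_\tau$ to both sides. By
(\ref{eq:der}), we must show that $\sum_n\kappa_n(X)\tau^n$ is the value of
$d+2u$ at $((z+w)\tau,zw\tau^2)$. On both sides, the powers of $\tau$ can be
produced by multiplying $a$ and $b$ by $\tau^{1/2}$. We absorb this factor
into $a$ and $b$, work over $\bC[[\tau^{1/2}]]$, and take $y=z+w$, $x=zw$.

Let $\gamma=1+\sum_n\kappa_n(X)$. The functional equation relating moments
to free cumulants \cite[Lecture 12]{NS06} gives
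$\varphi((\gamma-X)^{-1})=1$. Using matrix units $E_{ij}$ indexed by
$0,1,2$, put
\[
\Lambda=\mathrm{diag}(\gamma,z^{-1},w^{-1}),\qquad
A=E_{01}+E_{20},\qquad B=E_{02}+E_{10},
\]
and let $G$ be the entrywise expectation of $(\Lambda-aA-bB)^{-1}$. The
Schur complement formula gives $G_{00}=\varphi((\gamma-X)^{-1})=1$. So there
are a row $r$, a column $q$ and an invertible $2\times2$ matrix $K$ with
\begin{equation}\label{eq:G}
G=\begin{bmatrix}1&r\\ q&K+qr\end{bmatrix},\qquad
G^{-1}=\begin{bmatrix}1+rK^{-1}q&-rK^{-1}\\ -K^{-1}q&K^{-1}\end{bmatrix}.
\end{equation}
Expand $(\Lambda-aA-bB)^{-1}$ as a geometric series, write the moments in
terms of free cumulants, and sort by the block containing the first letter.
Since $a$ and $b$ are free, the result is
\begin{equation}\label{eq:Dyson}
\Lambda-G^{-1}=\sum_{n\ge1}\kappa_n(a)A(GA)^{n-1}
+\sum_{n\ge1}\kappa_n(b)B(GB)^{n-1}.
\end{equation}

The matrix $A(GA)^{n-1}$ is supported on the rows $(0,2)$ and the columns
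$(1,0)$. With the indices in this order, it equals $H^{n-1}$, where
\[
H=\begin{bmatrix}G_{10}&G_{12}\\ G_{00}&G_{02}\end{bmatrix}
=\begin{bmatrix}q_1&K_{12}+q_1r_2\\ 1&r_2\end{bmatrix}.
\]
Define $e_a=q_1+r_2$, $p_a=K_{12}$, $e_b=q_2+r_1$, $p_b=K_{21}$, and define
$f_v,g_v$ by the first line of (\ref{eq:sys}). From $H^2=e_aH+p_aI$ we get
by induction
\[
H^{n-1}=h_{n-1}(e_a,p_a)I+h_{n-2}(e_a,p_a)(H-e_aI).
\]
Hence $\sum_n\kappa_n(a)H^{n-1}=f_aI+g_a(H-e_aI)$. The same holds for $b$
with the indices $1,2$ exchanged. So the right-hand side of
(\ref{eq:Dyson}) is
\[
\begin{bmatrix}
g_a(p_a+q_1r_2)+g_b(p_b+q_2r_1)&f_a-g_ar_2&f_b-g_br_1\\
f_b-g_bq_2&0&g_b\\
f_a-g_aq_1&g_a&0
\end{bmatrix}.
\]
Compare this with (\ref{eq:G}). The lower right block, the first column and
the first row give in turn
\[
K^{-1}=\begin{bmatrix}z^{-1}&-g_b\\ -g_a&w^{-1}\end{bmatrix},\qquad
(q_1,q_2)=(zf_b,wf_a),\qquad(r_1,r_2)=(zf_a,wf_b).
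\]
These imply the second line of (\ref{eq:sys}). Finally, the $(0,0)$ entry
gives
\[
\gamma-1=z^{-1}r_1q_1+w^{-1}r_2q_2+g_ap_a+g_bp_b=d+2u.\qedhere
\]
\end{proof}

In particular, with $Y=2\cos\theta$,
\begin{equation}\label{eq:ray}
\sum_{n\ge1}\frac{\kappa_n(X_\theta(a,b))}{n}\,\tau^n=\Theta(Y\tau,\tau^2).
\end{equation}

\begin{lemma}\label{lem:d}
Suppose that $a$ and $b$ have non-zero variance. If $d=0$, then $a$ and $b$
are both symmetric.
\end{lemma}

\begin{proof}
We may assume that $f_b=0$. At $y=0$ we have $e_b=0$, while $p_b$ is $x$
times a unit. So $\sum_{j\ge0}\kappa_{2j+1}(b)\,p_b(0,x)^j=0$, and all odd
cumulants of $b$ vanish. It follows that $\partial_e\Phi_b$ is $e$ times a
unit, so $f_b=0$ forces $e_b=0$. Then $f_a=0$, and the same argument applies
to $a$.
\end{proof}

\section{Recovering the factors, and the proof of Theorem \ref{thm:B}}

In Sections 5.1--5.3 we assume the hypotheses of Theorem \ref{thm:B} and
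the condition (\ref{eq:same}). Primes denote objects attached to $(a',b')$.
We regard $Y$ as an indeterminate. By (\ref{eq:ray}):
\begin{equation}\label{eq:roots}
\begin{array}{c}
\text{every coefficient of }
\Theta(Y\tau,\tau^2)-\Theta'(Y\tau,\tau^2)\in\bR[Y][[\tau]]\\
\text{vanishes at the distinct positive numbers }2\cos\theta,\ \theta\in T.
\end{array}
\end{equation}

\subsection{Normalization, and a lemma on symmetric series.}

Write $m_v=\kappa_1(v)$. The first terms of the solution of (\ref{eq:sys})
give
\[
\kappa_1(X_\theta)=Ym_am_b,\qquad
\kappa_2(X_\theta)=Y^2\bigl(m_a^2\kappa_2(b)+m_b^2\kappa_2(a)\bigr)
+2\kappa_2(a)\kappa_2(b).
\]
Thus $\kappa_2(a')\kappa_2(b')=\kappa_2(a)\kappa_2(b)>0$. Dividing each of
the four variables by its standard deviation therefore affects neither
(\ref{eq:same}) nor the desired conclusions. After this is done, the
displayed formulas give $(m_a\pm m_b)^2=(m_{a'}\pm m_{b'})^2$.

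Replacing $(a',b')$ by $(-a',-b')$ or by $(b',a')$ does not change
$\Theta'$. So we may assume from now on that
\[
\text{all four variances are $1$},\qquad m_{a'}=m_a,\qquad m_{b'}=m_b.
\]

\begin{notation}
Let $\cS$ be the ring of formal series with coefficients in $\bR[Y]$ in the
variables $\tau,k_1,k_2,\ldots,l_1,l_2,\ldots$, where $\deg\tau=1$ and
$\deg k_n=\deg l_n=n$. For $F\in\cS$, let $F[a,b]\in\bR[Y][[\tau]]$ be
obtained by substituting
\[
k_n=\kappa_{n+2}(a)\tau^n,\qquad l_n=\kappa_{n+2}(b)\tau^n .
\]
We say that two pairs of variables \emph{match} if their two sequences
$(\kappa_n)_{n\ge3}$ are the same, up to order.
\end{notation}

\begin{lemma}\label{lem:sym}
Let $F\in\cS$ be invariant under the exchange of the sequences $k$ and $l$.
Let $L_n,M_{i,j}\in\bR[Y]$ be the constant terms of
\[
\frac{\partial F}{\partial k_n}\qquad\text{and}\qquad
\frac{\partial^2F}{\partial k_i\partial k_j}
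-\frac{\partial^2F}{\partial k_i\partial l_j}.
\]
Assume that all $L_n$ are non-zero, and that $L_{i+j}$ and $M_{i,j}$ are
linearly independent over $\bR$ for all $i,j\ge1$. If $(a,b)$ and $(a',b')$
do not match, then $F[a,b]-F[a',b']\neq0$. Its lowest non-zero coefficient
is a multiple of some $L_n$ or a linear combination of some $L_{i+j}$ and
$M_{i,j}$.
\end{lemma}

\begin{proof}
Write $F=\widetilde F(S,\Delta)$, where $S=(k+l)/2$ and $\Delta=(k-l)/2$.
Then $\widetilde F$ is even in $\Delta$. Use $S,\Delta$ and $S',\Delta'$
also for the values of these sequences at the two pairs, and put
$A=(\Delta+\Delta')/2$, $B=(\Delta-\Delta')/2$. The difference in question is
\[
\bigl[\widetilde F(S,\Delta)-\widetilde F(S',\Delta)\bigr]+
\bigl[\widetilde F(S',A+B)-\widetilde F(S',A-B)\bigr].
\]

The first bracket vanishes if $S=S'$. Otherwise let $n$ be the first index
with $S_n\ne S_n'$. The lowest term of the bracket is then
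$2(S_n-S'_n)L_n$, of order $\tau^n$.

As a formal series in $S',A,B$, the second bracket vanishes for $B=0$, and
by evenness also for $A=0$. So each of its monomials contains some $A_i$ and
some $B_j$. The coefficient of the monomial $A_iB_j$ is $4M_{i,j}$. If $A$
and $B$ are both non-zero, with first non-zero entries $A_i$ and $B_j$, then
the lowest term of this bracket is $4A_iB_jM_{i,j}$, of order $\tau^{i+j}$.

The pairs match exactly when $S=S'$ and one of $A,B$ is zero. Otherwise at
least one bracket is non-zero. By the independence assumption, the two
lowest terms cannot cancel.
\end{proof}

\subsection{The case when some factor is not centred.}

\begin{proposition}\label{prop:I}
If $m_a^2\ne m_b^2$, then $a'\sim a$ and $b'\sim b$.
\end{proposition}

\begin{proof}
Interpolate linearly between the cumulants of the two pairs, with parameter
$\alpha\in[0,1]$. By (\ref{eq:der}),
\[
\Theta-\Theta'=\sum_{n\ge3}\ \sum_{v=a,b}
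\bigl(\kappa_n(v)-\kappa_n(v')\bigr)\int_0^1Q_n(e_v,p_v)\,\mathrm d\alpha .
\]
Put $y=Y\tau$ and $x=\tau^2$. For every $\alpha$ we have
\[
e_a=m_bY\tau+O(\tau^2),\qquad e_b=m_aY\tau+O(\tau^2),\qquad
p_v=\tau^2+O(\tau^3).
\]
Suppose that some cumulants differ.

If $m_am_b\ne0$, let $N\ge3$ be the first order at which they do. The
coefficient of $\tau^N$ is $\delta\,Q_N(m_bY,1)+\delta'\,Q_N(m_aY,1)$, with
$(\delta,\delta')\ne(0,0)$. By (\ref{eq:Qh}), its coefficients are positive
multiples of
\[
m_b^{\,j}\bigl(\delta+\delta'(m_a/m_b)^j\bigr),\qquad j=N,N-2,\ldots
\]
Along these values of $j$, the number $m_b^{\,j}$ has constant sign and
$(m_a/m_b)^j$ is strictly monotone. So the polynomial is non-zero, and its
coefficients change sign at most once.

If, say, $m_a=0$, then $e_b=m_bY^2\tau^2+O(\tau^3)$. Hence, for $j\ge2$,
\[
Q_{2j-1}(e_b,p_b)=m_bY^2\tau^{2j}+O(\tau^{2j+1}),\qquad
Q_{2j}(e_b,p_b)=\tfrac1j\tau^{2j}+O(\tau^{2j+1}).
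\]
Let $\tau^N$ be the lowest power contributed by a non-zero difference of
cumulants. Its coefficient is $\delta\,Q_N(m_bY,1)+\delta'Y^2+\delta''$,
where $N\ge3$, the three constants are not all zero, and
$\delta'=\delta''=0$ for odd $N$. This polynomial is non-zero, and its
coefficients change sign at most twice.

In both cases Descartes' rule of signs allows at most two positive roots,
which contradicts (\ref{eq:roots}).
\end{proof}

\begin{proposition}\label{prop:II}
If $m_a=m_b=m\ne0$, then $(a,b)$ and $(a',b')$ match.
\end{proposition}

\begin{proof}
Put $y=Y\tau$, $x=\tau^2$, $e_v=\tau E_v$ and $p_v=\tau^2P_v$. The system
(\ref{eq:sys}) becomes
\begin{align*}
E_a&=Yf_b,&f_b&=m+\tau\Bigl(E_b+\sum_nl_nh_{n+1}(E_b,P_b)\Bigr),\\
P_a&=\frac{g_b}{1-\tau^2g_ag_b},&g_b&=1+\sum_nl_nh_n(E_b,P_b),
\end{align*}
together with the equations obtained by exchanging $(a,k)$ and $(b,l)$. It
is solved by iteration in $\cS$. Modulo $\tau$ we have $f_v=m$ and
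$E_v=mY$. So (\ref{eq:W}) gives
\[
\Theta(Y\tau,\tau^2)=m^2Y\tau+\tau^2F[a,b],
\]
where $F\in\cS$ is symmetric in $k$ and $l$. By (\ref{eq:der}),
$\partial F/\partial k_n=Q_{n+2}(E_a,P_a)$.

At $\tau=0$ we have $E_a=mY$ exactly, and $P_a=1+\sum_nl_nh_n(mY,1)$ up to
terms which are at least quadratic in $k,l$. Therefore
\[
L_n=Q_{n+2}(mY,1),\qquad M_{i,j}=-h_i(mY,1)\,h_j(mY,1).
\]
The degrees of $L_{i+j}$ and $M_{i,j}$ are $i+j+2$ and $i+j$, so Lemma
\ref{lem:sym} applies.

Suppose that the pairs do not match. No $L_n$ has a positive root. So the
lemma and (\ref{eq:roots}) give a non-zero polynomial
\[
J(e)=\delta\,Q_N(e,1)+\delta'\,h_i(e,1)h_j(e,1),\qquad N=i+j+2,
\]
which vanishes at $2m\cos\theta$ for all $\theta\in T$. Being even or odd,
$J$ has at least eight real roots.

Substitute $e=r-r^{-1}$, which maps $(0,\infty)$ bijectively onto $\bR$.
Then $1-e\xi-\xi^2=(1-r\xi)(1+r^{-1}\xi)$, whence
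\[
NQ_N(e,1)=r^N+(-r)^{-N},\qquad(r+r^{-1})h_i(e,1)=r^{i+1}-(-r)^{-i-1}.
\]
So $(r+r^{-1})^2J(r-r^{-1})$ is a non-zero Laurent polynomial whose
exponents are among $\pm(N+2)$, $\pm N$, $\pm(N-2)$, $\pm(i-j)$. It has at
most eight terms, hence at most seven positive roots by Descartes' rule.
This is a contradiction.
\end{proof}

\subsection{The centred case.}

Assume now that $m_a=m_b=0$. Then $T$ is infinite, so (\ref{eq:roots})
gives $\Theta=\Theta'$. By (\ref{eq:der}), $d=d'$ and $u=u'$. Thus
(\ref{eq:sep}) holds for all four variables $v=a,b,a',b'$ with the same
right-hand sides, and (\ref{eq:prod}) gives
\begin{equation}\label{eq:inner}
e_ae_b=e_{a'}e_{b'},\qquad p_ap_b=p_{a'}p_{b'}.
\end{equation}

The comparison of lowest terms used above degenerates here, since $d$ can
vanish to any order. We will transport (\ref{eq:inner}) to another solution
of (\ref{eq:sep}), on which $d$ and $u$ have the same order. To describe
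it, let $E,P\in\cS$ be the unique series in $k$, with constant terms $1$,
such that
\begin{equation}\label{eq:outer}
E^2+\sum_nk_nE\,h_{n+1}(E,YP)=1,\qquad P+\sum_nk_nP\,h_n(E,YP)=1.
\end{equation}
For $v$ centred and of variance $1$, let $E[v]$ and $P[v]$ be their values
at $k_n=\kappa_{n+2}(v)\tau^n$. Since $\Phi_{-v}(e,p)=\Phi_v(-e,p)$, each of
the two pairs
\begin{equation}\label{eq:branches}
(e,p)=\bigl(\ee\tau E[\ee v],\ \tau^2YP[\ee v]\bigr),\qquad\ee=\pm1,
\end{equation}
satisfies $e\,\partial_e\Phi_v=\tau^2$ and $p\,\partial_p\Phi_v=\tau^2Y$.

\begin{lemma}\label{lem:transport}
Suppose that $a$ and $b$ are not both symmetric. Then there are signs
$\ee_v$ with $\ee_a\ee_b=\ee_{a'}\ee_{b'}$ such that the variables
$\tilde v=\ee_vv$ satisfy
\begin{equation}\label{eq:transported}
E[\tilde a]E[\tilde b]=E[\tilde a']E[\tilde b'],\qquad
P[\tilde a]P[\tilde b]=P[\tilde a']P[\tilde b'].
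\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $R=\bR[[D,U]]$, and consider the substitution
homomorphisms
\begin{align*}
\iota&:R\to\bR[[y,x]],&(D,U)&\mapsto(d,u),\\
\jmath&:R\to\bR[Y][[\tau]],&(D,U)&\mapsto(\tau^2,\tau^2Y).
\end{align*}
The map $\jmath$ is injective, since it sends distinct monomials to distinct
monomials. The map $\iota$ is injective as well. Indeed, $d\ne0$ by Lemma
\ref{lem:d}, $d$ is divisible by $y$, and $u$ is $x$ times a unit. If
$\sum_{n\ge n_0}F_n(u)d^n=0$, then dividing by $d^{n_0}$ and putting $y=0$
shows that $F_{n_0}=0$.

\emph{Step 2.} Fix $v$. Since $\partial_p\Phi_v(0,0)=1$, the equation
$p\,\partial_p\Phi_v(e,p)=U$ is equivalent to $p=\Pi_v(e,U)$, for a formal
series $\Pi_v$ divisible by $U$. The series
\[
e\,(\partial_e\Phi_v)\bigl(e,\Pi_v(e,U)\bigr)-D\ \in R[[e]]
\]
reduces to $e^2+O(e^3)$ at $D=U=0$. By the formal Weierstrass preparation
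theorem \cite[Chapter IV, \S9]{La}, it is a unit times a monic quadratic
polynomial $q_v\in R[e]$. By Weierstrass division, there are $B_v,C_v\in R$
with $\Pi_v\equiv B_v+C_ve$ modulo $q_v$.

Substituting in these identities and using (\ref{eq:sep}), we see that $e_v$
is a root of $\iota(q_v)$ and that $p_v=\iota(B_v)+\iota(C_v)e_v$. In the
same way, the first entries of the two pairs (\ref{eq:branches}) are roots
of $\jmath(q_v)$, and both pairs satisfy $p=\jmath(B_v)+\jmath(C_v)e$. These
two roots are distinct, so $\jmath(q_v)$ has no others.

\emph{Step 3.} Inside the field of fractions of $\bR[[y,x]]$, let
$\mathbb K$ be generated by $\iota(R)$ and the four elements $e_v$. By
Step 2, $\mathbb K$ is algebraic over the field of fractions of $\iota(R)$.
The injective homomorphism $\jmath\circ\iota^{-1}$ therefore extends to an
embedding of $\mathbb K$ into an algebraic closure of the field of fractions
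of $\bR[Y][[\tau]]$.

By Step 2, this embedding sends each $(e_v,p_v)$ to one of the pairs
(\ref{eq:branches}), say the one with $\ee=\ee_v$. Apply it to
(\ref{eq:inner}). The lowest terms of the first identity give
$\ee_a\ee_b=\ee_{a'}\ee_{b'}$, and (\ref{eq:transported}) follows.
\end{proof}

\begin{lemma}\label{lem:outer}
The identities \textup{(\ref{eq:transported})} imply that
$(\tilde a,\tilde b)$ and $(\tilde a',\tilde b')$ match.
\end{lemma}

\begin{proof}
Put
\[
\Psi(k)=\tfrac12E^2+YP+\sum_nk_nQ_{n+2}(E,YP)-\log E-Y\log P .
\]
By (\ref{eq:outer}), this expression is stationary in $E$ and $P$. Hence
$\partial\Psi/\partial k_n=Q_{n+2}(E,YP)$. Euler's identity
$(n+2)Q_{n+2}=eh_{n+1}+2ph_n$ and (\ref{eq:outer}) now give
\[
2\Psi+\sum_nnk_n\frac{\partial\Psi}{\partial k_n}=1+2Y-2\log E-2Y\log P .
\]
After the substitution $k_n=\kappa_{n+2}(v)\tau^n$, the left-hand side
becomes $(2+\tau\partial_\tau)\Psi$. The operator $2+\tau\partial_\tau$ is
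injective on $\bR[Y][[\tau]]$. So (\ref{eq:transported}) implies
\[
F[\tilde a,\tilde b]=F[\tilde a',\tilde b'],\qquad\text{where }
F=\Psi(k)+\Psi(l).
\]

It remains to check the hypotheses of Lemma \ref{lem:sym}. From here on,
$Q_n$ and $h_n$ are evaluated at $(1,Y)$. We have $L_n=Q_{n+2}\ne0$. At
$k=0$, the equations (\ref{eq:outer}) give
$\partial E/\partial k_j=-\frac12h_{j+1}$ and
$\partial P/\partial k_j=-h_j$. Hence
\[
-2M_{i,j}=h_{i+1}h_{j+1}+2Yh_ih_j .
\]
Put $N=i+j+2$. By (\ref{eq:Qh}), the coefficient of $Y^2$ in this
polynomial is
\[
\binom{i-1}2+\binom{j-1}2+ij+2(i+j-2)=\frac{N(N-3)}2-1 .
\]
Computing the lower coefficients too, we obtain
\begin{align*}
-2M_{i,j}&=1+NY+\bigl(\tfrac12N(N-3)-1\bigr)Y^2+\cdots,\\
NL_{i+j}&=1+NY+\tfrac12N(N-3)\,Y^2+\cdots .
\end{align*}
These polynomials are distinct and have the same non-zero constant term, so
they are linearly independent.
\end{proof}

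\subsection{Conclusion of the proofs.}

\begin{proof}[Proof of Theorem \ref{thm:B}]
(1) A rescaling does not change $ab$ or $ba$, and $\Theta$ is symmetric in
$a$ and $b$. By (\ref{eq:ray}), the stated condition implies
(\ref{eq:same}).

Conversely, assume (\ref{eq:same}) and normalize as in Section 5.1.
Proposition \ref{prop:I} settles the case $m_a^2\ne m_b^2$, and Proposition
\ref{prop:II} settles the case $m_a=m_b\ne0$. The case $m_a=-m_b\ne0$
reduces to the latter on replacing $b,b'$ by $-b,-b'$.

If $m_a=m_b=0$, then Lemmas \ref{lem:transport} and \ref{lem:outer} leave
two possibilities. If $\tilde a'\sim\tilde a$ and $\tilde b'\sim\tilde b$,
take $\lambda=\ee_a\ee_{a'}=\ee_b\ee_{b'}$. If $\tilde a'\sim\tilde b$ and
$\tilde b'\sim\tilde a$, take $\lambda=\ee_b\ee_{a'}=\ee_a\ee_{b'}$.

(2) We use the following facts from \cite[Lecture 15]{NS06}. A product $ab$
of two free symmetric selfadjoint elements is $R$-diagonal: the only joint
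free cumulants of $ab$ and $ba$ which can be non-zero are the alternating
ones of even order. The two alternating cumulants of order $2n$ have a
common value $\alpha_n$, because $\varphi$ is a trace on the algebra
generated by $a$ and $b$. The sequence $(\alpha_n)$ determines, and is
determined by, the moments of $ab^2a$.

So for every $\theta$ we have $\kappa_{2n}(X_\theta)=2\alpha_n$, and the odd
cumulants of $X_\theta$ vanish. This proves the equivalence when $a'$ and
$b'$ are known to be symmetric. It also shows, by (\ref{eq:ray}), that
$\Theta$ does not depend on $y$, so $d=0$. If (\ref{eq:same}) holds, then
$d'=d=0$ as in Section 5.3. The variances of $a'$ and $b'$ are non-zero by
Section 5.1, so $a'$ and $b'$ are symmetric by Lemma \ref{lem:d}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:B}]
If $ab$ is $R$-diagonal, then the cumulants of $X_\theta(a,b)$ do not depend
on $\theta$. So $d=0$, and $a,b$ are symmetric by Lemma \ref{lem:d}. The
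converse was recalled above. For the last assertion, the cumulants
(\ref{eq:corA}) determine the joint moments of $ab$ and $ba$ by
(\ref{eq:tBool}). They thus determine the moments of every $X_\theta(a,b)$,
and Theorem \ref{thm:B}(1) applies with $T=[0,\pi/2)$.
\end{proof}

\end{document}
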